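# A DIRECT PROOF OF LINEAR CONVERGENCE FOR QUADRATIC REGULARIZATION IN EXTENDED LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that strictly quadratic regularization of a multistage problem in extended linear-quadratic programming converges linearly when the primal and dual solutions are unique and the regularization parameters converge, and superlinearly when the parameters tend to zero. A short proof is given that uses neither maximal monotonicity, nor the theory of polyhedral multifunctions, nor Hoffman's bound. Their place is taken by the finite generation of a single cone. The proof covers every solvable problem, with or without uniqueness, provided that the subproblems are solved exactly and the parameters are positive and bounded.

## 1. Introduction.

A problem of extended linear-quadratic programming is easier to handle when the quadratic terms in its Lagrangian are definite. This can always be arranged by adding proximal terms in the primal and dual variables, at the price of solving a sequence of problems instead of one. The value of the device depends on how fast the solutions of those problems converge.

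The principal convergence result of Rockafellar's paper on multistage optimization [1, Thm. 8] answers this question. Suppose that the primal and dual problems have unique solutions and that the regularization parameters $\gamma_\nu>0$ tend to a finite limit $\gamma_\infty$. Then, unless the method terminates, the ratio of successive errors is asymptotically at most
$$a\gamma_\infty\big/\big(1+(a\gamma_\infty)^2\big)^{1/2}$$
for some constant $a$. The proof in [1] combines theorems on the maximality and local boundedness of monotone mappings, the convergence theory of the proximal point algorithm [2], and Robinson's work on polyhedral multifunctions [3].

The shortest earlier argument known to us has two parts. One is an elementary inequality from [2], which converts an estimate "error $\le a\times$ residual" into a rate. Luque [4] extended this conversion to nonunique solutions. The other part, which holds the difficulty, is the estimate itself, and it is taken from Robinson's theorem [3, Prop. 1]. Written out, that part has four steps:

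1. The normal cones to the feasible set are expressed by multipliers.
2. The graph of the optimality mapping is divided into polyhedral pieces, one for each set of active constraints.
3. The pieces containing no solution are shown to have residuals bounded away from zero.
4. The Lipschitz theorem of Walkup and Wets [5], or Hoffman's bound [6], is applied to each remaining piece.

A detailed account of this route is given by Lim, Tuan and Yen [7], and a recent use of it appears in Shehu [8, Lemma 5.7]. Luo and Tseng [9] reach a related estimate without Robinson's theorem, but also through active sets and Hoffman's bound.

Here the four steps are replaced by one passage to a limit. If the estimate failed, the offending points would approach a solution along some limiting direction. We test their variational inequalities at finitely many fixed points and find that a short step in that direction gives a second solution. Monotonicity makes it unnecessary to know which constraints are active at the offending points.

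Several ingredients have precedents. Normalizing a sequence that violates an estimate is standard in the stability theory of variational inequalities; see Bonnans [10] and Dontchev and Rockafellar [11], where the limit is identified through the local structure of the normal cone mapping. Splitting a complementarity gap into two nonnegative terms is familiar for monotone problems, cf. Mangasarian and Shiau [12]. Our choice of step length is an instance of the perturbation principle for linear programs in Mangasarian and Meyer [13]. To dispense with uniqueness we use the fact that proximal iterates approach the solution set in normal directions. This is due to Rockafellar [14, Thm. 2.3], and the short calculation for it is in Bauschke, Krishan Lal and Wang [15, Thm. 3.1]. Linear convergence to a nonisolated limit is also known under an assumed error bound [14], [16]. What we offer as new is only the way these ideas are joined in the proof of Theorem 2.

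The proof of the rate consists of Theorems 2 and 3. Theorem 1 is the known duality that [1] quotes from earlier work, and it is proved here so that no result of [1] has to be assumed.

## 2. Problem Model and Saddle Points.

Let $U\subset\mathbb R^k$ and $V\subset\mathbb R^l$ be nonempty polyhedral convex sets, let $P$ and $Q$ be symmetric positive semidefinite matrices, and let
$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru. \tag{1}$$
The primal and dual problems are
$$\text{minimize } f(u):=\sup_{v\in V}L(u,v)\ \text{ over } u\in U, \tag{$\mathcal P$}$$
$$\text{maximize } g(v):=\inf_{u\in U}L(u,v)\ \text{ over } v\in V. \tag{$\mathcal Q$}$$
As in [1], a solution is required to have a finite objective value.

This format includes the multistage model of [1, §3]. There $U$ and $V$ are products of polyhedral sets, and the states are affine functions of the controls. The dynamics therefore contribute to the Lagrangian a term that is affine in $u$ and $v$ separately. Collecting terms gives (1), with $P$ and $Q$ block diagonal, up to an immaterial constant.

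Two textbook facts about linear inequalities will be used.

**(A)** *A cone in $\mathbb R^n$ defined by finitely many homogeneous linear inequalities is the set of nonnegative combinations of finitely many vectors* [17, Thm. 19.1].

**(B)** *Let $\varphi$ be a finite convex function on $\mathbb R^n$, $C$ a polyhedral convex set and $h$ an affine mapping. If $\inf\{\varphi(x)\mid x\in C,\ h(x)\le0\}$ is finite, it equals $\inf_{x\in C}\{\varphi(x)+\lambda\cdot h(x)\}$ for some $\lambda\ge0$. The same holds for the constraint $h(x)=0$, with $\lambda$ unrestricted in sign.* This is [17, Thm. 28.2], with the inequalities defining $C$ counted among the constraints and their multipliers then dropped. It is needed only for Theorem 1.

Since $g(v)\le L(u,v)\le f(u)$ on $U\times V$, a pair $(u,v)\in U\times V$ is a saddle point of $L$ exactly when $f(u)=g(v)$. In that event $u$ solves $(\mathcal P)$ and $v$ solves $(\mathcal Q)$.

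**THEOREM 1** (Rockafellar and Wets [18])**.** *If $\bar u$ solves $(\mathcal P)$, there is a $\bar v$ such that $(\bar u,\bar v)$ is a saddle point of $L$ on $U\times V$. If $P$ and $Q$ are positive definite, then $(\mathcal P)$ and $(\mathcal Q)$ have unique solutions, and these form a saddle point.*

*Proof.* Write $V=\{v\mid Ev\le b\}$, and let $*$ denote transposition. For every $\sigma\in\mathbb R^l$,
$$\sup_{v\in V}\{\sigma\cdot v-\tfrac12v\cdot Qv\}=\inf\{b\cdot\lambda+\tfrac12r\cdot Qr\mid\lambda\ge0,\ E^*\lambda+Qr=\sigma\}. \tag{2}$$
Indeed, "$\le$" follows from $\lambda\cdot Ev\le\lambda\cdot b$ and $r\cdot Qv-\frac12v\cdot Qv\le\frac12r\cdot Qr$. If the left side is finite, then by (B) it equals
$$b\cdot\lambda+\sup_{v\in\mathbb R^l}\{(\sigma-E^*\lambda)\cdot v-\tfrac12v\cdot Qv\}$$
for some $\lambda\ge0$. Finiteness makes $\sigma-E^*\lambda$ orthogonal to the kernel of $Q$, hence of the form $Qr$. The last supremum is then $\frac12r\cdot Qr$, which proves (2).

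By (2), $f(\bar u)$ is the infimum of $p\cdot u+\frac12u\cdot Pu+b\cdot\lambda+\frac12r\cdot Qr$ subject to $u\in U$, $\lambda\ge0$ and $q-Ru-E^*\lambda-Qr=0$. Applying (B) to this equation, we obtain $\bar v$ with
$$f(\bar u)=\inf_{u\in U}\{p\cdot u+\tfrac12u\cdot Pu+\bar v\cdot(q-Ru)\}+\inf_{\lambda\ge0}\lambda\cdot(b-E\bar v)+\inf_r\{\tfrac12r\cdot Qr-\bar v\cdot Qr\}.$$
The second infimum must be finite, so it is $0$ and $\bar v\in V$. The third equals $-\frac12\bar v\cdot Q\bar v$. Hence $f(\bar u)=g(\bar v)$.

If $P$ and $Q$ are positive definite, $f$ and $-g$ are finite and strongly convex. They therefore have unique minimizers on $U$ and $V$, and the first assertion applies. □

## 3. Residuals and Limiting Directions.

Fix symmetric positive definite matrices $\bar P\in\mathbb R^{k\times k}$ and $\bar Q\in\mathbb R^{l\times l}$, which will supply the proximal terms. Put $z=(u,v)$, $Z=U\times V$ and $H=\operatorname{diag}\{\bar P,\bar Q\}$. From now on all norms and distances refer to the inner product $\langle z,z'\rangle=z\cdot Hz'$, so that $\|\cdot\|$ is the norm $\|\cdot\|_H$ of [1].

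The mapping $M(z):=H^{-1}(\nabla_uL(u,v),-\nabla_vL(u,v))$ is affine. Its linear part $A$ satisfies
$$\langle Az,z\rangle=u\cdot Pu+v\cdot Qv\ge0\quad\text{for all } z. \tag{3}$$
Call $w$ a *residual* at $z$ if
$$z\in Z\quad\text{and}\quad\langle M(z)-w,\,y-z\rangle\ge0\ \text{ for all } y\in Z. \tag{4}$$
For $w=0$ these are the first-order conditions for $u$ to minimize the convex function $L(\cdot,v)$ on $U$ and for $v$ to maximize the concave function $L(u,\cdot)$ on $V$. The set $S$ of saddle points thus consists of the points at which $0$ is a residual.

**THEOREM 2.** *For each $\bar z\in S$ there is an $a>0$ such that*
$$\|z-\bar z\|\le a\|w\|$$
*whenever $w$ is a residual at $z$, $\|z-\bar z\|\le1/a$, and*
$$\|\bar z-s\|\le\|z-s\|\ \text{ for all } s\in S. \tag{5}$$
*Condition (5) holds automatically when $S=\{\bar z\}$.*

*Proof.* Translate so that $\bar z=0$, and write $M(z)=c+Az$. Since $0\in S$, we have $\langle c,y\rangle\ge0$ for all $y\in Z$. Let $K$ be the cone defined by those inequalities of $Z$ that are tight at $0$. It is closed, contains $Z$, and agrees with $Z$ near $0$. By (A) it has finitely many generators $e_1,\dots,e_m$, which we scale to lie in $Z$.

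Suppose the assertion fails for every $a=i=1,2,\dots$. Then there are points $z_i$ satisfying (5), with residuals $w_i$, such that
$$i\|w_i\|<\|z_i\|\le1/i.$$
Along a subsequence, $z_i/\|z_i\|$ tends to a unit vector $d\in K$. Rearranging (4) gives
$$\langle c,z_i\rangle+\langle Az_i,z_i\rangle\ \le\ \langle c+Az_i,\,y\rangle+\langle w_i,\,z_i-y\rangle\quad\text{for all } y\in Z, \tag{6}$$
and both terms on the left are nonnegative.

Taking $y=0$ shows that each of these terms is at most $\|z_i\|^2/i$. Divide the first by $\|z_i\|$ and the second by $\|z_i\|^2$. In the limit,
$$\langle c,d\rangle=0,\qquad\langle Ad,d\rangle=0. \tag{7}$$
If $\langle c,e_j\rangle=0$, take $y=e_j$ in (6), replace the left side by $0$, and divide by $\|z_i\|$. Since $w_i/\|z_i\|\to0$, the limit is $\langle Ad,e_j\rangle\ge0$. Each of the other generators has $\langle c,e_j\rangle>0$. There being only finitely many, we can fix $\tau>0$ so small that $s:=\tau d$ lies in $Z$ and
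$$\langle M(s),e_j\rangle=\langle c,e_j\rangle+\tau\langle Ad,e_j\rangle\ge0\quad\text{for all } j.$$
Then $\langle M(s),y\rangle\ge0$ for all $y\in K\supset Z$, while $\langle M(s),s\rangle=0$ by (7). Hence $s\in S$.

If $S=\{0\}$, this is already a contradiction. In general, (5) gives $\|s\|^2\le\|z_i-s\|^2$, that is, $2\tau\langle z_i,d\rangle\le\|z_i\|^2$. Dividing by $\|z_i\|$ and passing to the limit yields $2\tau\le0$, again a contradiction. □

## 4. Convergence of the Regularization Scheme.

Let $z^0=(u^0,v^0)\in Z$, and let $\gamma_\nu>0$ for $\nu=1,2,\dots$. The scheme of [1, Thm. 6] takes $u^\nu$ and $v^\nu$ to be the exact solutions of the primal and dual problems with Lagrangian
$$L^\nu(u,v)=L(u,v)+\tfrac12\gamma_\nu(u-u^{\nu-1})\cdot\bar P(u-u^{\nu-1})-\tfrac12\gamma_\nu(v-v^{\nu-1})\cdot\bar Q(v-v^{\nu-1}). \tag{8}$$
In the multistage model $\bar P$ and $\bar Q$ are block diagonal, and (8) is the change of data in [1, (16)], up to a constant.

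By Theorem 1, $z^\nu=(u^\nu,v^\nu)$ is uniquely defined and is a saddle point of $L^\nu$. Passing from $L$ to $L^\nu$ adds $\gamma_\nu(z-z^{\nu-1})$ to $M(z)$. Therefore
$$w^\nu:=\gamma_\nu(z^{\nu-1}-z^\nu)\ \text{ is a residual at } z^\nu. \tag{9}$$
The rest of the argument is the calculation of [2] and [4], which we give in full.

**THEOREM 3.** *Suppose that $(\mathcal P)$ has a solution and that the positive sequence $\gamma_\nu$ is bounded. Then $z^\nu$ converges to a pair $\bar z=(\bar u,\bar v)$ of solutions to $(\mathcal P)$ and $(\mathcal Q)$. There is an $a>0$, depending only on the problem, $H$ and $\bar z$, such that for all sufficiently large $\nu$*
$$\|z^\nu-\bar z\|\le\theta_\nu\|z^{\nu-1}-\bar z\|,\qquad\operatorname{dist}(z^\nu,S)\le\theta_\nu\operatorname{dist}(z^{\nu-1},S), \tag{10}$$
*where $\theta_\nu=a\gamma_\nu/(1+(a\gamma_\nu)^2)^{1/2}$. In particular, with $\gamma_\infty=\limsup_\nu\gamma_\nu$, either $z^\nu=\bar z$ for all large $\nu$, or*
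$$\limsup_{\nu\to\infty}\frac{\|z^\nu-\bar z\|}{\|z^{\nu-1}-\bar z\|}\le\frac{a\gamma_\infty}{(1+(a\gamma_\infty)^2)^{1/2}}<1. \tag{11}$$

*Proof.* By Theorem 1, $S$ is nonempty. For any $s\in S$, using in turn (9), (3) and the zero residual at $s$, we have
$$\langle w^\nu,z^\nu-s\rangle\ge\langle M(z^\nu),z^\nu-s\rangle\ge\langle M(s),z^\nu-s\rangle\ge0.$$
Since $z^{\nu-1}-s=(z^\nu-s)+w^\nu/\gamma_\nu$, it follows that
$$\|z^\nu-s\|^2+\|w^\nu/\gamma_\nu\|^2\le\|z^{\nu-1}-s\|^2. \tag{12}$$
Thus $\|z^\nu-s\|$ is nonincreasing and $w^\nu/\gamma_\nu\to0$. Hence $z^\nu$ is bounded, and $w^\nu\to0$ because $\gamma_\nu$ is bounded. Let $\bar z$ be a cluster point of $z^\nu$. Passing to the limit in (4) shows that $\bar z\in S$. Then $\|z^\nu-\bar z\|$ is nonincreasing, so $z^\nu\to\bar z$.

For each $s\in S$, the numbers $\|z^\nu-s\|$ decrease to $\|\bar z-s\|$, so every $z^\nu$ satisfies (5). Theorem 2 now gives $\|z^\nu-\bar z\|\le a\|w^\nu\|$ for all large $\nu$. For those $\nu$, (12) yields
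$$\|z^\nu-s\|^2+(a\gamma_\nu)^{-2}\|z^\nu-\bar z\|^2\le\|z^{\nu-1}-s\|^2\quad\text{for all } s\in S.$$
The choice $s=\bar z$ gives the first inequality in (10). For the second, bound both norms on the left from below by $\operatorname{dist}(z^\nu,S)$ and take the infimum over $s$ on the right.

If some iterate equals $\bar z$, so do all later ones by (12). Otherwise the ratios in (11) are defined, and (11) follows from (10) because $\theta_\nu$ is a continuous increasing function of $\gamma_\nu$. □

When $(\mathcal P)$ and $(\mathcal Q)$ have unique solutions and $\gamma_\nu\to\gamma_\infty$, (11) is the conclusion of [1, Thm. 8]. The constant $a$ is then independent of the starting point and of the parameters, as it is in the original proof. For $\gamma_\infty=0$ the convergence is superlinear.

Theorem 3 also contains the convergence result [1, Thm. 6], and the extension to nonunique solutions announced without proof at the end of [1, §5]. In that extension our constant may depend on the limit $\bar z$, whereas Robinson's theorem provides one constant for all of $S$.

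## 5. Two Comments on the Original Theorem.

The estimate in [1] is printed with "lim" where (11) has "lim sup". It has to be read as an upper limit, because the ratios need not converge. Take $U=V=\mathbb R$, $L(u,v)=\frac12u^2-uv$, $H=I$ and $\gamma_\nu=1$. In the notation of [1], this is the model with $T=1$, $U_0=V_2=\{0\}$, $U_1=V_1=\mathbb R$, $P_1=D_1=1$ and all other problem data zero. Both problems have the unique solution $0$, and
$$z^\nu=Jz^{\nu-1},\qquad J=\frac13\begin{pmatrix}1&1\\-1&2\end{pmatrix},\qquad J^6=-\frac1{27}I.$$
The error ratios therefore repeat every six steps. From $z^0=(1,0)$ we get $z^1=(\frac13,-\frac13)$ and $z^2=(0,-\frac13)$, so the distinct ratios $\sqrt2/3$ and $1/\sqrt2$ both occur infinitely often.

The proof in [1] also asserts that, when the saddle point is unique, each small $w$ is a residual at exactly one point. This can fail. For $U=\mathbb R^2_+$, $V=\{0\}$, $L=\frac12(u_1+u_2)^2$ and $H=I$, the only saddle point is $0$. Yet for $\varepsilon>0$ the vector $(\varepsilon,\varepsilon,0)$ is a residual at every point of $Z$ with $u_1+u_2=\varepsilon$. The theorem is unaffected, since the rate requires only the estimate of Theorem 2.
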